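\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathrm{\scriptscriptstyle T}}
\newcommand{\FE}{\mathcal{F}_E}
\newcommand{\Fsp}{\mathcal{F}_{\mathrm{sp}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A short proof of limit-point stationarity\\ for the E-optimal design flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
An $E$-optimal design is a probability measure whose information matrix has
the largest possible minimum eigenvalue. Shi, Toh, Tong and Wong introduced
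a constrained Wasserstein steepest-ascent flow for this nonsmooth criterion
and proved that it has finite dissipation and only stationary limit points.
Their argument computes the ascent field by minimax duality and then
studies the semicontinuity of projections onto moving tangent cones. We
prove the same theorem, under the same hypotheses, without either step.
Stationarity need only be tested on continuous vector fields that are
feasible at every point of the design space, and for one such field the
passage to the limit is immediate. The proof takes little more than a page
and uses no duality and no transport estimate. It also covers the
minimax-single-parameter criterion.
\end{abstract}

\section{Introduction}

Optimal experimental design asks where observations should be taken so that
the parameters of a regression model are estimated as precisely as
possible. In the approximate theory \citep{kiefer1959,pukelsheim2006}, a
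design is a probability measure on the design space, and so one can try to
improve it by moving its mass along a flow. A basic question about such a
flow is whether its limit points satisfy the first-order optimality
condition.

Let the design space $\Omega\subset\R^d$ be nonempty, compact and convex,
and let $f\in C^1(\Omega;\R^m)$ be the regression vector. The information
matrix and the $E$-criterion of a design $\rho$ are
\[
M_\rho=\int_\Omega f(x)f(x)^\T\,\rho(dx),
\qquad
\FE(\rho)=\lambda_{\min}(M_\rho),
\]
and the aim is to maximize $\FE$. Two things can jump when one passes to a
limit of designs: the eigenspace of the smallest eigenvalue, and the cone
of directions in which a support point may move.

\citet{jin2024} studied Wasserstein gradient flows for the smooth $A$- and
$D$-criteria. For the $E$-criterion, \citet{shi2026} carried the
steepest-descent method of \citet{demyanov1974} over to probability
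measures, and their main theorem states that every limit point of the
resulting flow is stationary. They use Sion's minimax theorem on a weakly
compact subset of $L^2(\rho;\R^d)$, together with Moreau's decomposition,
to express the ascent field as a tangent-cone projection. The norm of this
projection is discontinuous in the base point. They show through normal
cones that it is lower semicontinuous, and apply the Portmanteau theorem on
a product space. Danskin's theorem and the dynamical characterization of
the Wasserstein distance supply the remaining steps. We know of no other
proof.

The ideas used below have classical precedents. For smooth objectives on
convex subsets of $\R^d$, \citet{calamai1987} obtained lower semicontinuity
of the norm of the projected gradient by comparing with a fixed feasible
point; a fixed feasible vector field plays that role here. The replacement
of measurable selections of a set-valued map by continuous ones is familiar
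from the theory of integral functionals
\citep{rockafellar1971,bouchitte1988,perkkio2017}, and
Lemma~\ref{lem:density} is an elementary statement of this type. We
differentiate the criterion by the envelope argument of
\citet{milgrom2002}. From \citet{shi2026} we keep the outer scheme, which
integrates an energy identity and selects times of small speed in unit
intervals, as well as the extraction of a convergent sequence of minimizing
matrices. No result of these papers is assumed.

This paper gives a direct proof of the theorem of \citet{shi2026}. Its
contributions are the following.

\smallskip
\noindent
(i) We reduce stationarity to a test on continuous fields that are feasible
for all designs at once (Section~\ref{sec:density}). The reduction rests on
one pointwise inequality. It replaces both the dual formula for the ascent
field and the analysis of projected norms.

\smallskip
\noindent
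(ii) We deduce the full theorem from the definition of the ascent field and
the weak form of the continuity equation (Section~\ref{sec:flow}). The
field is never computed.

\smallskip
\noindent
(iii) We obtain the same conclusions for the minimax-single-parameter
criterion (Section~\ref{sec:sp}), for which \citet[Section~3.5]{shi2026}
construct the ascent field but do not give a convergence theory.

\medskip
\textit{Notation.}
We write $\mathcal{P}_2(\Omega)$ for the Borel probability measures on
$\Omega$ and $W_2$ for the $2$-Wasserstein distance. The only property of
$W_2$ that we need is that $W_2$-convergence implies weak convergence, that
is, convergence of the integrals of all continuous functions on $\Omega$
\citep[Theorem~6.9]{villani2009}. The Euclidean norm is $\|\cdot\|$, and
the inner product and norm of $L^2(\rho;\R^d)$ are
$\langle\cdot,\cdot\rangle_\rho$ and $\|\cdot\|_\rho$. Functions of class
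$C^1$ on $\Omega$ are restrictions of $C^1$ functions on a neighbourhood of
$\Omega$, and $\nabla f(x)$ is the $m\times d$ Jacobian. The symmetric
$m\times m$ matrices form the space $\mathbb{S}^m$. The nearest-point map
onto $\Omega$ is $\Pi_\Omega$; it is $1$-Lipschitz because $\Omega$ is
closed and convex.

\section[Steepest-ascent flow for the E-criterion]{Steepest-ascent flow for the $E$-criterion}
\label{sec:main}

\subsection{Directional derivative, ascent field and stationarity}
\label{sec:setting}

This subsection recalls the definitions of \citet[Section~3]{shi2026}. For
$M\in\mathbb{S}^m$, the spectral theorem gives
\[
\lambda_{\min}(M)=\min_{G\in\Delta}\tr(GM),
\qquad
\Delta:=\{G\in\mathbb{S}^m:G\succeq0,\ \tr(G)=1\}.
\]
Since $\Delta$ is compact, $\lambda_{\min}$ is Lipschitz and the set
$\mathcal{G}(M)$ of minimizers is nonempty and compact. For
$G\in\mathbb{S}^m$ and $u\in L^2(\rho;\R^d)$, put
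\[
a_G(x):=2\nabla f(x)^\T Gf(x),
\qquad
D\FE(\rho)[u]:=\min_{G\in\mathcal{G}(M_\rho)}\langle a_G,u\rangle_\rho .
\]
Thus $a_G$ is the gradient of $f^\T Gf$. The map $u\mapsto D\FE(\rho)[u]$
is positively homogeneous, and it is Lipschitz on $L^2(\rho;\R^d)$ with
constant $A:=\max_{x\in\Omega,\,G\in\Delta}\|a_G(x)\|$.

A field $u\in L^2(\rho;\R^d)$ is \emph{feasible at $\rho$} if, for
$\rho$-almost every $x$, the vector $u(x)$ lies in the tangent cone
\[
T_\Omega(x):=\overline{\{\alpha(y-x):\alpha\ge0,\ y\in\Omega\}}.
\]
Let $K_\rho$ be the set of feasible fields with $\|u\|_\rho\le1$, and let
$m_\Omega(\rho):=\sup_{u\in K_\rho}D\FE(\rho)[u]\in[0,A]$. By homogeneity,
\begin{equation}
\label{eq:slope}
D\FE(\rho)[u]\le m_\Omega(\rho)\,\|u\|_\rho
\qquad\text{for every $u$ feasible at $\rho$.}
\end{equation}

\begin{definition}[Steepest-ascent field]
\label{def:field}
The constrained Wasserstein steepest-ascent field at $\rho$ is
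$\bar\nabla_{W_2}\FE(\rho):=m_\Omega(\rho)u_\rho^\star$, where
$u_\rho^\star$ is any element of $K_\rho$ with
$D\FE(\rho)[u_\rho^\star]=m_\Omega(\rho)$.
\end{definition}

\begin{definition}[Stationary design]
\label{def:stationary}
A design $\rho$ is stationary if $D\FE(\rho)[w]\le0$ for all $w$ feasible
at $\rho$.
\end{definition}

The flow to be studied is
\begin{equation}
\label{eq:flow}
\partial_t\rho_t+\nabla\!\cdot(\rho_tv_t)=0,
\qquad
v_t=\bar\nabla_{W_2}\FE(\rho_t).
\end{equation}
As in \citet[Appendix~C]{shi2026}, the continuity equation is used in its
weak form: for $\varphi\in C^1(\Omega;\R)$ and $0\le s\le t$,
\begin{equation}
\label{eq:weak}
\int_\Omega\varphi\,d\rho_t-\int_\Omega\varphi\,d\rho_s
=\int_s^t\langle\nabla\varphi,v_r\rangle_{\rho_r}\,dr .
\end{equation}
The routine passage from the distributional form to \eqref{eq:weak} is
recalled in Appendix~\ref{app:weak}.

\subsection{Continuous feasible directions}
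\label{sec:density}

A direction that is feasible at one design need not be feasible, or even
defined, at nearby designs. We therefore call $u:\Omega\to\R^d$ a
\emph{test field} if it is continuous and $u(x)\in T_\Omega(x)$ for
\emph{every} $x\in\Omega$. A test field is feasible at all designs, and
the next lemma shows that there are enough of them.

\begin{lemma}[Density of test fields]
\label{lem:density}
Every field $w$ feasible at $\rho\in\mathcal{P}_2(\Omega)$ is a limit of
test fields in $L^2(\rho;\R^d)$. Hence $\rho$ is stationary as soon as
$D\FE(\rho)[u]\le0$ for all test fields $u$.
\end{lemma}

\begin{proof}
For continuous $z:\Omega\to\R^d$ and $\varepsilon>0$, the formula
\[
u(x):=\varepsilon^{-1}\bigl\{\Pi_\Omega(x+\varepsilon z(x))-x\bigr\}
\]
defines a test field. Adding and subtracting
$\Pi_\Omega(x+\varepsilon w(x))$ and using that $\Pi_\Omega$ is
$1$-Lipschitz, we get
\[
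\|u(x)-w(x)\|\le\|z(x)-w(x)\|+r_\varepsilon(x),
\qquad
r_\varepsilon(x):=\varepsilon^{-1}\dist(x+\varepsilon w(x),\Omega).
\]
Continuous fields are dense in $L^2(\rho;\R^d)$, so $\|z-w\|_\rho$ can be
made arbitrarily small. If $h=\alpha(y-x)$ with $\alpha\ge0$ and
$y\in\Omega$, then convexity gives $x+\varepsilon h\in\Omega$ once
$\varepsilon\alpha\le1$, and so $r_\varepsilon(x)\le\|w(x)-h\|$. Such
vectors $h$ are dense in $T_\Omega(x)$, so $r_\varepsilon\to0$
$\rho$-almost everywhere as $\varepsilon\downarrow0$. The choice $h=0$
gives $r_\varepsilon(x)\le\|w(x)\|$, and therefore
$\|r_\varepsilon\|_\rho\to0$ by dominated convergence. This proves the
first assertion. The second follows because $D\FE(\rho)[\cdot]$ is
continuous on $L^2(\rho;\R^d)$.
\end{proof}

\subsection{Energy identity and stationarity of limit points}
\label{sec:flow}

The two statements in this subsection are Proposition~7 and Theorem~1 of
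\citet{shi2026}. The first comes from the vanishing of a derivative at an
interior minimum.

\begin{proposition}[Energy identity]
\label{prop:energy}
Along an absolutely continuous solution $(\rho_t)_{t\ge0}$ of
\eqref{eq:flow}, the function $t\mapsto\FE(\rho_t)$ is locally absolutely
continuous and, for almost every $t$,
\begin{equation}
\label{eq:energy}
\frac{d}{dt}\FE(\rho_t)=m_\Omega(\rho_t)^2=\|v_t\|_{\rho_t}^2 .
\end{equation}
\end{proposition}

\begin{proof}
Apply \eqref{eq:weak} to the finitely many entries of $ff^\T$. It shows
that $M_t:=M_{\rho_t}$ is locally absolutely continuous and that, for $t$
outside a single null set,
\begin{equation}
\label{eq:Mdot}
\tr(G\dot M_t)=\langle a_G,v_t\rangle_{\rho_t}
\qquad\text{for all }G\in\mathbb{S}^m .
\end{equation}
As $\lambda_{\min}$ is Lipschitz, $\FE(\rho_t)$ is also locally absolutely
continuous. Fix $t>0$ at which it is differentiable and \eqref{eq:Mdot}
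holds. For any $G\in\mathcal{G}(M_t)$, the function
$s\mapsto\tr(GM_s)-\FE(\rho_s)$ is nonnegative and vanishes at $s=t$, so
its derivative there is zero. Thus
$\frac{d}{dt}\FE(\rho_t)=\langle a_G,v_t\rangle_{\rho_t}$ for every
$G\in\mathcal{G}(M_t)$, and Definition~\ref{def:field} gives
\[
\frac{d}{dt}\FE(\rho_t)=D\FE(\rho_t)[v_t]=m_\Omega(\rho_t)^2 .
\]
Finally, $m_\Omega(\rho_t)^2\le m_\Omega(\rho_t)\|v_t\|_{\rho_t}$ by
\eqref{eq:slope}, while $\|v_t\|_{\rho_t}\le m_\Omega(\rho_t)$ by
Definition~\ref{def:field}. Hence $\|v_t\|_{\rho_t}=m_\Omega(\rho_t)$.
\end{proof}

\begin{theorem}[Dissipation and limit points of the flow]
\label{thm:main}
Let $\Omega\subset\R^d$ be a nonempty compact convex set and
$f\in C^1(\Omega;\R^m)$. For any absolutely continuous solution
$(\rho_t)_{t\ge0}\subset\mathcal{P}_2(\Omega)$ of \eqref{eq:flow}:

\noindent
(i) $\int_0^\infty\|v_t\|_{\rho_t}^2\,dt<\infty$;

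\noindent
(ii) $\|v_{t_k}\|_{\rho_{t_k}}\to0$ along some sequence $t_k\to\infty$;

\noindent
(iii) if $s_k\to\infty$ and $\rho_{s_k}\to\bar\rho$ in $W_2$, then
$\bar\rho$ is stationary.
\end{theorem}

\begin{proof}
Since $0\le\FE\le\max_\Omega\|f\|^2$, integrating \eqref{eq:energy} proves
(i).

Take any sequence $s_k\to\infty$. By (i),
$\delta_k:=(\int_{s_k}^{s_k+1}\|v_t\|_{\rho_t}^2\,dt)^{1/2}\to0$. A
function cannot exceed its mean almost everywhere, so there are
$t_k\in[s_k,s_k+1]$ with
\[
m_\Omega(\rho_{t_k})=\|v_{t_k}\|_{\rho_{t_k}}\le\delta_k .
\]
This proves (ii).

For (iii), suppose also that $\rho_{s_k}\to\bar\rho$, and write
$\mu_k:=\rho_{t_k}$. For a polynomial $\varphi$, \eqref{eq:weak} and the
Cauchy--Schwarz inequality give
\[
\left|\int_\Omega\varphi\,d\mu_k-\int_\Omega\varphi\,d\rho_{s_k}\right|
\le\delta_k\max_\Omega\|\nabla\varphi\|\to0 .
\]
Polynomials are uniformly dense in the continuous functions on $\Omega$, so
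$\mu_k\to\bar\rho$ weakly. In particular, $M_{\mu_k}\to M_{\bar\rho}$.

Now fix a test field $u$, and let $G_k\in\mathcal{G}(M_{\mu_k})$ attain the
minimum defining $D\FE(\mu_k)[u]$. Because $u$ is feasible at $\mu_k$,
\eqref{eq:slope} gives
\begin{equation}
\label{eq:key}
\langle a_{G_k},u\rangle_{\mu_k}\le\delta_k\max_\Omega\|u\| .
\end{equation}
Pass to a subsequence with $G_k\to G\in\Delta$. Taking limits in
$\tr(G_kM_{\mu_k})=\lambda_{\min}(M_{\mu_k})$ shows that
$G\in\mathcal{G}(M_{\bar\rho})$. The continuous functions $a_{G_k}^\T u$
converge uniformly to $a_G^\T u$, so we may also take limits in
\eqref{eq:key}. This yields
\[
D\FE(\bar\rho)[u]\le\langle a_G,u\rangle_{\bar\rho}\le0 ,
\]
and $\bar\rho$ is stationary by Lemma~\ref{lem:density}.
\end{proof}

\begin{remark}
\label{rem:lsc}
The lower semicontinuity of $m_\Omega$ \citep[Proposition~8]{shi2026} was
not invoked, but the last paragraph of the proof also establishes it. If
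$\mu_k\to\rho$ weakly and $m_\Omega(\mu_k)\to\ell$, use
$m_\Omega(\mu_k)\|u\|_{\mu_k}$ on the right of \eqref{eq:key}. The limit is
$D\FE(\rho)[u]\le\ell\|u\|_\rho$ for every test field $u$, and
Lemma~\ref{lem:density} gives $m_\Omega(\rho)\le\ell$.
\end{remark}

\subsection{Extension to minimax-single-parameter designs}
\label{sec:sp}

The proof made no use of the convexity of $\mathcal{G}(M)$ or of its
description by eigenvectors, so it transfers to other criteria of minimum
type. Consider the criterion of \citet{murty1971}, which controls the
largest variance of a single parameter estimate. For nonsingular $M_\rho$
and the standard basis $e_1,\ldots,e_m$ of $\R^m$, set
\[
\mathcal{F}_j(\rho):=-[M_\rho^{-1}]_{jj},
\qquad
H_j(\rho):=M_\rho^{-1}e_je_j^\T M_\rho^{-1},
\]
and, following \citet[Section~3.5]{shi2026},
\[
\Fsp(\rho):=\min_{1\le j\le m}\mathcal{F}_j(\rho),
\qquad
D\Fsp(\rho)[u]:=\min_{j:\,\mathcal{F}_j(\rho)=\Fsp(\rho)}
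\langle a_{H_j(\rho)},u\rangle_\rho .
\]
Define $m_\Omega$, the ascent field and stationarity as in
Section~\ref{sec:setting}, with $D\Fsp$ in place of $D\FE$.

\begin{corollary}[Limit points for $\Fsp$]
\label{cor:sp}
Let $\Omega$ and $f$ be as in Theorem~\ref{thm:main}. Let
$(\rho_t)_{t\ge0}$ be an absolutely continuous curve of designs with
nonsingular information matrices that solves \eqref{eq:flow} with $\Fsp$ in
place of $\FE$. Then every limit point has a nonsingular information
matrix, and conclusions (i)--(iii) hold for $\Fsp$.
\end{corollary}

The few changes to the proof are given in Appendix~\ref{app:sp}.

\section{Discussion}

Stationarity is a family of inequalities, one for each direction, and these
can be verified one at a time. The matrix $G$ in the proof of
Theorem~\ref{thm:main} is allowed to depend on the test field, which is why
no interchange of a maximum and a minimum is needed. The test field is
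continuous and stays fixed while the design varies, which is why no
discontinuous integrand has to be carried through the weak limit. Convexity
of the design space enters the argument only through
Lemma~\ref{lem:density}.

The projection formula of \citet[Proposition~5]{shi2026} remains the basis
of their semidefinite algorithm, although the asymptotic theory does not
require it. As in their paper, the existence of the flow is a hypothesis,
and the conclusion is first-order stationarity, not global optimality.

\appendix

\section*{Appendices}

\section{Weak form of the continuity equation}
\label{app:weak}

Regard each $\rho_t$ as a measure on $\R^d$. Testing the distributional
equation with $\eta(t)\varphi(x)$, where $\eta\in C_c^\infty(0,\infty)$ and
$\varphi\in C_c^\infty(\R^d)$, shows that $t\mapsto\int\varphi\,d\rho_t$
has distributional derivative $\langle\nabla\varphi,v_t\rangle_{\rho_t}$.
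This derivative is bounded because $\|v_t\|_{\rho_t}\le A$, and the
function itself is continuous because the curve is $W_2$-continuous. Hence
\eqref{eq:weak} holds for smooth $\varphi$. Cutting off and mollifying a
function $\varphi\in C^1(\Omega;\R)$ approximates it and its gradient
uniformly on $\Omega$, and both sides of \eqref{eq:weak} pass to the limit.

\section{Proofs for Section~\ref{sec:sp}}
\label{app:sp}

\begin{proof}[Proof of Corollary~\ref{cor:sp}]
Write $M_t:=M_{\rho_t}$. On a bounded time interval, $M_t^{-1}$ is
continuous and hence bounded. So is $\|v_t\|_{\rho_t}$ bounded there, and
\eqref{eq:weak} and \eqref{eq:Mdot} hold as before. Each
$\mathcal{F}_j(\rho_t)$ is therefore locally absolutely continuous, as is
their minimum, and for almost every $t$,
\[
\frac{d}{dt}\mathcal{F}_j(\rho_t)
=\tr\{H_j(\rho_t)\dot M_t\}
=\langle a_{H_j(\rho_t)},v_t\rangle_{\rho_t}.
\]
If $j$ attains the minimum at time $t$, then
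$s\mapsto\mathcal{F}_j(\rho_s)-\Fsp(\rho_s)$ is nonnegative and vanishes at
$t$. The proof of Proposition~\ref{prop:energy} thus gives
\eqref{eq:energy} for $\Fsp$. Since $\Fsp\le0$, part (i) follows. The
choice of $t_k$, part (ii) and the weak convergence
$\mu_k=\rho_{t_k}\to\bar\rho$ are unchanged.

As $\Fsp(\rho_t)$ is nondecreasing, $\tr(M_t^{-1})\le m|\Fsp(\rho_0)|$ for
all $t$. The eigenvalues of $M_t$ are therefore bounded away from zero, so
$M_{\bar\rho}$ is nonsingular and $M_{\mu_k}^{-1}\to M_{\bar\rho}^{-1}$.
Fix a test field $u$, and pass to a subsequence along which one index $j$
attains the minimum defining $D\Fsp(\mu_k)[u]$. The equality
$\mathcal{F}_j(\mu_k)=\Fsp(\mu_k)$ persists at $\bar\rho$, and
$a_{H_j(\mu_k)}\to a_{H_j(\bar\rho)}$ uniformly. Hence
\[
D\Fsp(\bar\rho)[u]
\le\langle a_{H_j(\bar\rho)},u\rangle_{\bar\rho}
=\lim_{k\to\infty}D\Fsp(\mu_k)[u]
\le\lim_{k\to\infty}\delta_k\max_\Omega\|u\|=0 .
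\]
The map $D\Fsp(\bar\rho)[\cdot]$ is continuous on $L^2(\bar\rho;\R^d)$, so
the density assertion of Lemma~\ref{lem:density} gives (iii).
\end{proof}

\end{document}
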